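# Prompt Interference at Low Temperature: Why Post-Training Ends in Conflict Between Pass@k and Pass@1

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy gradients of pass@$k$ and pass@1 can point in opposing directions. Barakat et al. showed that this happens at a given policy when hard prompts interfere negatively with the others. We prove that standard post-training produces this situation whenever the policy collapses to a deterministic one and prompts are spread smoothly across the boundary between solved and unsolved. For autoregressive networks of any depth, trained by REINFORCE or GRPO gradient flow, pass@$k$ approaches its limit *from above* for every $k\ge2$. The excess is asymptotically $H_{k-1}V$, where $H_{k-1}$ is a harmonic number and $V$ is the mean within-prompt reward variance. For homogeneous networks, the gradients conflict at all times outside a set of density zero, and prompts with success rate $p$ contribute agreement in proportion to $\log\frac p{1-p}$. For linear policies with Gaussian-mixture features, sampled updates collapse almost surely at every step size. Conversely, we determine the optimal exchange between the two metrics near a converged policy. Raising the temperature attains it, while pass@$k$ training can lose $\Theta(\log^2k)$ times more pass@1 for the same gain.

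## 1 Introduction

**Two metrics, two reported trade-offs.** Reinforcement learning with verifiable rewards is usually judged by pass@1 and by pass@$k$, the chance that at least one of $k$ independent responses is correct. Training on pass@$k$ can lower pass@1 [21, 22]. Training on pass@1 can lower pass@$k$ [4, 23], and it typically drives the policy entropy toward zero [3].

**The gradient conflict explanation.** Both effects are governed by the inner product of the two population gradients. Barakat, Chakraborty, Pahwa and Bedi [2] wrote this inner product as a weighted average of per-prompt *agreement scores*. They showed that it is negative when low-success prompts have sufficiently negative scores, and that one small pass@$k$ step then reduces pass@1.

**What remains unexplained.** That analysis concerns a fixed policy and a single step. It takes the negative agreement of hard prompts as a hypothesis, supported by measurements. Conflict could therefore be an accident of certain datasets, or a transient that a larger model or a longer run would remove.

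**Open question.**

> *Does training itself create the conflict between pass@$k$ and pass@1? If so, how large is the resulting loss, and how much of it can be avoided?*

**Key insight.** When logits are large, the reward is random only on a thin layer of prompts whose greedy response is about to switch between correct and incorrect. The width of this layer is an effective temperature $\tau$. For pass@1, gains and losses on the two sides of the layer cancel, and randomness has an effect of order $\tau^2$. For pass@$k$ they do not cancel, and randomness is worth order $\tau$. We then show that gradient flow finishes learning faster than it cools: at temperature $\tau$, only $O(\tau^2)$ accuracy remains to be gained, however degenerate the landscape is. Late training thus gives up order $\tau$ of pass@$k$ to gain order $\tau^2$ of pass@1.

Our contributions, under a smoothness assumption on the prompt distribution, are as follows.

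- **Pass@$k$ overshoots its limit.** Along collapsing REINFORCE or GRPO trajectories, pass@$k$ equals its limit plus $H_{k-1}V+O(V^2)$. Objectives whose *index* $\gamma$ is positive, including pass@$k$, cannot collapse. REINFORCE and GRPO have index exactly zero (Theorem 4.1).
- **Hard prompts become negatively interfering.** For homogeneous networks we derive the pattern assumed in [2], with an explicit profile. Gradient conflict follows for every $k\ge2$ (Theorem 4.2).
- **Sampling forces collapse.** For linear policies, on-policy stochastic training collapses almost surely from every initialization. For small step sizes and nondegenerate landscapes, pass@$k$ exceeds its limit on all but a small fraction of steps (Theorem 4.3).
- **The cost of pass@$k$ training.** Started from a converged policy, pass@$k$ training loses a fixed amount of pass@1. The best possible exchange follows a square-root law, and we compute the factor by which pass@$k$ training misses it (Theorems 4.4 and 4.5).

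**Relation to earlier theory.** The closest result after [2] is due to Liu [13]. It proves a pass@$k$ loss for sufficiently large $k$ in a finite mixture of strategies, assuming that the hardest prompts are served only by below-average strategies. Our results concern neural parameterizations, start at $k=2$, and assume nothing about which prompts interfere. Appendix A discusses other work and the origins of our techniques.

## 2 Preliminaries

**Policies and objectives.** A prompt $x\sim\mathcal D$ has a set $S(x)\subseteq\mathcal V^T$ of correct responses, where $2\le|\mathcal V|<\infty$. An *edge* $e=(o,a)$ consists of a prefix $o$ of length less than $T$ and a next token $a$. Edges with the same prefix are *siblings*. The policy $\pi_\theta$ samples each token from the softmax of the logits $z_\theta(x,e)$, and $p_\theta(x)=\pi_\theta(S(x)\mid x)$.

For a polynomial $h$ with $h(0)=0$, let
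$$J_h(\theta)=\mathbb E\,h(p_\theta(x)),\qquad \nabla J_h=\mathbb E\big[h'(p_\theta(x))\nabla p_\theta(x)\big].$$
Pass@$k$ is $J_k:=J_{f_k}$ with $f_k(p)=1-(1-p)^k$. We call $h$ an *objective* if also $h(1)=1$. We write
$$V=\mathbb E[p_\theta(1-p_\theta)]=J_2-J_1,\qquad H_k=\sum_{j=1}^k\frac1j,\qquad H_0=0.$$

This family covers the usual on-policy algorithms. Draw $y_1,\dots,y_m\sim\pi_\theta(\cdot\mid x)$ independently, and give $y_i$ an advantage $Z_i$ that depends only on its correctness and on the number of successes in the group. Davis and Recht [5] show that
$$\xi=\frac1m\sum_{i=1}^m Z_i\nabla\log\pi_\theta(y_i\mid x)\tag{1}$$
has mean $\nabla J_h$ for a polynomial $h$. We scale the advantages so that $h(1)=1$. REINFORCE and its leave-one-out variant RLOO give $h(p)=p$.

**Temperature and direction.** Write $\theta=(W,v)$, where the logits are positively homogeneous of degree $L\ge1$ in $W$. Any network with a linear output layer has this form. For a transformer ending in RMS normalization, $W$ can consist of the final gain and the unembedding, with $L=2$. The network is *homogeneous* if there is no block $v$. This includes training only the last layer. Set
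$$\tau=\|W\|^{-L},\qquad u=(W/\|W\|,\,v),\qquad\text{so that}\qquad z_\theta=z_u/\tau .$$
Training *collapses* if $\tau\to0$.

Give the manifold $\mathcal M$ of directions $u$ the Euclidean metric multiplied by $L^2$. In these polar coordinates,
$$\langle\nabla J,\nabla\tilde J\rangle=\mu\Big[\langle\nabla_uJ,P\nabla_u\tilde J\rangle+\tau^2\,\partial_\tau J\,\partial_\tau\tilde J\Big],\qquad \mu=\frac{L^2}{\|W\|^2},\tag{2}$$
where $P=\operatorname{diag}(I,\|W\|^2I)$. Thus $P\succeq I$ when $\tau\le1$, and $P=I$ for homogeneous networks. In the time $ds=\mu\,dt$, the gradient flow $\dot\theta=\nabla J_h$ becomes
$$u'=P\nabla_uJ_h,\qquad \tau'=\tau^2\partial_\tau J_h.\tag{3}$$
Constants $c,C>0$ may change from line to line. Unless stated otherwise, they may depend on $h$ and $k$.

## 3 Prompt Interference at Low Temperature

A *pattern* $\alpha$ is a set of prefixes with one selected edge at each. For an unselected edge $e$ at one of these prefixes, let $\delta_e(u,x)$ be its logit $z_u(x,e)$ minus the logit of its selected sibling. Define
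$$F_{S,\alpha}(u,b)=\mathbb P\big(S(x)=S,\ \delta_e(u,x)\le b_e\text{ for all such }e\big).$$

For responses $y\ne y'$, let $\alpha(y,y')$ select the edges of $y$ at the prefixes of $y$, and the edges of $y'$ at the remaining prefixes of $y'$. Let $e(y,y')$ be the first edge of $y'$ that is not on $y$. The *boundary density* is
$$\rho(u)=\sum_S\ \sum_{y\in S,\ y'\notin S}\frac{\partial F_{S,\alpha(y,y')}}{\partial b_{e(y,y')}}(u,0).$$
It is the density of prompts on which greedy decoding faces a tie between a correct and an incorrect continuation. Let $A(u)$ denote the accuracy of greedy decoding.

> **Assumption 3.1 (Smoothly spread prompts).** There is an open set $\mathcal U\subseteq\mathcal M$ such that:
>
> (a) every $F_{S,\alpha}$ is real analytic near $\mathcal U\times\{0\}$;
>
> (b) the logits are smooth in $u\in\mathcal U$, and the supremum of each derivative over any compact subset has finite moments of all orders;
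>
> (c) $\rho>0$ on $\mathcal U$.

The assumption is in force throughout, and $K$ always denotes a compact subset of $\mathcal U$.

**Discussion of the assumption.** Suppose that with positive probability a prompt has both correct and incorrect responses. Then the assumption holds with $\mathcal U=\mathcal M$ in both of the following settings.

- **(E1) Linear policies.** Here $z_\theta(x,e)=\langle\theta,\varphi(x,e)\rangle$ with $\theta\in\mathbb R^d$ and $d\ge2$. Given $S(x)$, the array $(\varphi(x,e))_e$ is a finite mixture of nondegenerate Gaussians.
- **(E2) Any analytic network, after smoothing.** Take any finite set of base prompts $x_0$ with any verifier. A prompt is a pair $(x_0,\zeta)$ with logits $z_u(x_0,e)+\zeta_e$. The $\zeta_e$ are independent Gaussians of arbitrarily small positive variance, fixed across attempts.

In both cases, $F_{S,\alpha}$ is a finite mixture of nondegenerate Gaussian distribution functions whose parameters are analytic in $u$. These are analytic and have positive derivatives in each $b_e$.

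> **Proposition 3.2 (Harmonic law).** For every polynomial $h$ with $h(0)=0$, $J_h$ extends to a smooth function on $\mathcal U\times[0,\infty)$. With $B_h:=-\frac12\partial_\tau^2J_h(\cdot,0)$,
> $$J_h=h(1)A(u)+\gamma(h)\rho(u)\,\tau-B_h(u)\,\tau^2+O(\tau^3),\qquad \gamma(h):=\int_0^1h'(p)\log\frac{1-p}{p}\,dp .$$
> In particular, writing $B=B_{f_1}$,
> $$J_1=A-B\tau^2+O(\tau^3),\qquad J_k=A+H_{k-1}\rho\tau+O(\tau^2),\qquad V=\rho\tau+O(\tau^2).$$

By smoothness, these expansions are uniform on $K$ and may be differentiated.

We call $\gamma(h)$ the *index* of $h$. Pass@$k$ has index $H_{k-1}$. MaxRL [20] is a positive combination of pass@$k$ objectives, so its index is positive at every truncation order above one. REINFORCE and RLOO have index zero. So does GRPO: exchanging successes and failures negates its advantages, which gives $h'(p)=h'(1-p)$.

## 4 Post-Training Ends in Gradient Conflict

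### 4.1 Pass@k overshoots its limit

Proposition 3.2 says that cooling at a fixed direction hurts pass@$k$. Training also improves the direction, which could compensate. Our first theorem shows that it eventually cannot.

> **Theorem 4.1 (Overshoot).** Run gradient flow on an objective $h$, and suppose $u_t\in K$ for all large $t$.
>
> (i) If $\gamma(h)>0$, then $\liminf_t\tau_t>0$.
>
> (ii) If $\gamma(h)=0$ and training collapses, then there is a number $A_\infty$ such that for every $k\ge1$,
> $$J_k(\theta_t)=A_\infty+H_{k-1}V(\theta_t)+O\big(V(\theta_t)^2\big).$$
> Hence, for every $k\ge2$ and all large $t$,
> $$\int_t^\infty\langle\nabla J_k,\nabla J_h\rangle(\theta_{t'})\,dt'=-H_{k-1}V(\theta_t)+O\big(V(\theta_t)^2\big)<0 .$$

**Discussion of conditions.** The theorem requires no concavity, realizability or nondegeneracy, and $u_t$ need not converge. The condition $u_t\in K$ is automatic in (E1). In (E2) it says that $v_t$ is bounded.

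In these two settings, collapse is then equivalent to unboundedness of $W_t$. Indeed, $J_h$ is analytic for $W\neq0$, and an analytic gradient flow converges if it has an accumulation point [1]. Theorem 4.4 gives open sets of collapsing initializations, and Appendix C gives a model in which every initialization collapses.

### 4.2 Hard prompts become negatively interfering

Let $a_\theta(x)=\langle\nabla p_\theta(x),\nabla J_h(\theta)\rangle$. For $h=f_1$, this is the agreement score of [2].

> **Theorem 4.2 (Agreement profile and persistent conflict).** Let the network be homogeneous. Suppose that gradient flow on an objective with $\gamma(h)\le0$ collapses, with $u_t\in K$ for all large $t$. If $\gamma(h)=0$, assume $B_h>0$ on $K$.
>
> Then $\dot\tau_t<0$ for large $t$, and there is a set $\mathcal E\subseteq[1,\infty)$ with $\int_{\mathcal E}dt/t<\infty$ such that the following hold as $t\to\infty$ outside $\mathcal E$.
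>
> (i) For every polynomial $w$,
> $$\mathbb E\big[w(p_{\theta_t}(x))\,a_{\theta_t}(x)\big]=\rho(u_t)|\dot\tau_t|\left(\int_0^1w(p)\log\frac p{1-p}\,dp+o(1)\right).$$
>
> (ii) For every $k\ge2$,
> $$\langle\nabla J_k,\nabla J_h\rangle=-(H_{k-1}+o(1))\,\rho(u_t)|\dot\tau_t|<0.$$
>
> (iii) If $\gamma(h)=0$, then $\tau_t\asymp t^{-L/(2L+2)}$, and for every $k\ge2$,
> $$\cos(\nabla J_k,\nabla J_h)=-\big(1+|\nabla\log\rho(u_t)|^2\big)^{-1/2}+o(1).$$
>
> If $\lambda_{\max}(\nabla^2A)\le C|\nabla A|$ on $K$, one can take $\mathcal E=\emptyset$.

By (i), prompts solved less than half the time interfere negatively on average, and the others interfere positively. This matches the signs measured in [2]. By (iii), the angle is bounded away from $90^\circ$ and is asymptotically the same for all $k\ge2$.

The condition $B_h>0$ says that cooling improves the training objective at leading order. The last condition holds near any compact manifold of local maxima whose Hessian is nondegenerate in the normal directions. It therefore allows redundant parameters.

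### 4.3 Sampled updates force collapse

With sampled gradients and linear policies, collapse no longer needs to be assumed. Consider $\theta_{n+1}=\theta_n+\eta\xi_n$, where $\xi_n$ is given by (1) with a fresh prompt at each step.

Assume that $\gamma(h)=0$. Assume also that in a group with exactly one success, the success has advantage $Z_+>0$ and the failures have advantage $Z_-\le0$. REINFORCE, RLOO and GRPO satisfy both conditions.

> **Theorem 4.3 (Stochastic training).** In setting (E1), for every $\theta_0$ and every $\eta>0$, the following hold almost surely.
>
> (i) $\|\theta_n\|\asymp(\eta^2n)^{1/3}$, and all the $J_k(\theta_n)$ converge to a common limit $A_\infty$.
>
> (ii) Suppose $A$ is Morse–Bott, meaning that its critical points form manifolds with nondegenerate normal Hessians. Then for every $k\ge2$,
> $$J_k(\theta_n)\ge A_\infty+\tfrac12H_{k-1}V(\theta_n)$$
> for all $n$ outside a set of upper density at most $C\eta/H_{k-1}$. The constant $C$ does not depend on $\eta$, $k$ or $\theta_0$.

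Here it is the sampling noise that makes the norm grow. Collapse therefore occurs even in problems where pass@1 is maximized at a positive temperature.

### 4.4 Pass@1 degradation under pass@k training

We now start from a sharp policy and ask what pass@$k$ costs. Call $K$ a *basin* if $B>0$ on $K$ and the value $A_*:=\max_KA$ is not attained on $\partial K$.

> **Theorem 4.4 (Degradation and the optimal exchange).** Let $K$ be a basin and $k\ge2$. There are $\tau_1,\varepsilon_0,c>0$ with the following properties.
>
> (i) Start from $u_0\in K$ with $A(u_0)>A_*-\varepsilon_0$ and $\tau_0\le\tau_1$. Then pass@1 flow stays in $K$ and collapses. Pass@$k$ flow instead reaches temperature $\tau_1$ in finite time, and at that time $J_1\le A_*-c$.
>
> (ii) As $\varepsilon\downarrow0$,
> $$\sup_{\substack{u\in K,\ \tau\le\tau_1\\ J_1\ge A_*-\varepsilon}}J_k=A_*+H_{k-1}\sqrt\varepsilon\max_{u\in K:\,A(u)=A_*}\frac{\rho(u)}{\sqrt{B(u)}}+o(\sqrt\varepsilon).$$
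> This value is attained, up to $o(\sqrt\varepsilon)$, by tuning only the temperature at a maximizer of $A$.

The loss $c$ does not shrink as the starting checkpoint improves. Part (ii) bounds every method whose output stays in this region, including clipped weights and gradient surgery. The next theorem compares pass@$k$ training with this bound.

> **Theorem 4.5 (Trajectory of pass@$k$ training).** Let the network be homogeneous. Let $u_*\in\mathcal U$ be a critical point of $A$ with $\Lambda:=-\nabla^2A(u_*)\succ0$ and $B(u_*)>0$. Write $A_*,B_*,\rho_*$ for the values at $u_*$, and let
> $$Q=\langle\nabla\rho(u_*),\Lambda^{-1}\nabla\rho(u_*)\rangle.$$
> For every $k\ge2$ and $c_0>0$, there is $\tau_1>0$ such that the following holds. Start pass@$k$ flow with $\tau_0<\tau_1/2$ and $\operatorname{dist}(u_0,u_*)\le c_0\tau_0$. Then $\tau$ increases to $\tau_1$. Throughout $\tau\in[2\tau_0,\tau_1]$, we have $\langle\nabla J_k,\nabla J_1\rangle<0$ and
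> $$J_k=A_*+H_{k-1}\rho_*\tau+O(\tau^2),\qquad J_1=A_*-\big(B_*+\tfrac12H_{k-1}^2Q\big)\tau^2+O(\tau^3).$$
> The constants do not depend on $\tau_0$.

By Theorem 4.1, late checkpoints of a pass@1 run that collapses to $u_*$ satisfy the starting condition. For the same small gain in pass@$k$, pass@$k$ training loses
$$1+\frac{H_{k-1}^2Q}{2B_*}$$
times as much pass@1 as raising the temperature does. The reason is visible in (3). The temperature moves slowly, so the flow first rotates the policy to put more prompts near a tie, and this lowers greedy accuracy.

> **Practical implications.** In the regime studied here:
>
> (i) The relation $J_k-J_1\approx H_{k-1}V$ can be tested from pass counts alone. Under gradient flow, $H_{k-1}V$ is the pass@$k$ that continued collapse will remove.
>
> (ii) Under gradient flow, mixing any positive amount of pass@$k$ into pass@1 makes the index positive and prevents collapse.
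>
> (iii) A mitigation applied to a converged model should be compared with that model at a tuned temperature.

## 5 Conclusion and Future Work

When prompts are spread smoothly across the boundary of what a model can solve, collapse of the policy brings pass@$k$ and pass@1 into conflict for every $k\ge2$. The form of the conflict is the same across architectures and datasets: the loss follows the harmonic numbers, and for homogeneous networks agreement follows the log-odds of success. Natural next steps are to treat sampled updates in deep networks, adaptive optimizers, and budgets $k$ that grow as the temperature falls.

## A Related Work

**Sharpening and pass@k.** The idea that sharpening lowers pass@$k$ is well established empirically [3, 4, 23]. Liu [13] derives a crossover and a linear-programming frontier for exponential tilts of finitely many strategies. Huang et al. [9] prove coverage collapse for REINFORCE on a tabular bandit. Fan [6] decomposes pass@1 into a proper score and a sharpening term. Matrenok et al. [16] solve the KL-regularized pass@$k$ problem prompt by prompt, and Jeong [10] studies the best sampling temperature for a fixed model. O'Brien et al. [17] find that gradients of different objectives agree at initialization and separate at the reward plateau. To our knowledge, earlier work does not derive gradient conflict from the training dynamics of shared-parameter networks.

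**Techniques.** The absence of a first-order term in $J_1$ is the usual bias cancellation for symmetric kernels, as in smoothed maximum score estimation [8]. Boundary layers and noise-dependent weight growth appear in statistical-physics analyses of classification [11, 19], and [11] obtains a one-third law for cross-entropy training. Separating norm from direction is standard for homogeneous networks [15]. The quotient $R$ in our proofs adapts the control function of Kurdyka, Mostowski and Parusiński [12] to a trajectory that escapes to infinity.

## B Limitations

The results are asymptotic in the temperature, with $k$, $T$ and $|\mathcal V|$ fixed. We do not estimate how soon a real model enters this regime, and we report no experiments. Assumption 3.1 describes a population of prompts and excludes an unsmoothed finite training set. We do not model clipping, KL penalties or weight decay.

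Theorems 4.1(ii) and 4.2 are conditional on collapse. Overshoot is measured against the limit of the run, so the final model may still beat the base model. Theorem 4.3 concerns the values of pass@$k$ and makes no claim about gradient angles. Theorems 4.4 and 4.5 are local to a basin.

## C Toy Example

In this model all the hypotheses can be checked globally. Let $T=1$, and let the unique correct answer $y^*$ be uniform on $\mathcal V$. Use linear logits with
$$\varphi(x,y)=\zeta_y+\mathbf 1\{y=y^*\}\,\bar\zeta .$$
Here $\bar\zeta\ne0$ is fixed, and the $\zeta_y\sim\mathcal N(0,\Sigma)$ are independent in $\mathbb R^d$, with $\Sigma\succ0$ and $d\ge2$. This is an instance of (E1).

Put $\theta^\circ=\Sigma^{-1}\bar\zeta$ and $u_*=\theta^\circ/\|\theta^\circ\|$. The posterior of $y^*$ is $q_y\propto\exp\langle\theta^\circ,\varphi(x,y)\rangle$, so $A_*=A(u_*)$ is the Bayes accuracy.

> **Proposition C.1.** For every initialization and every $k\ge2$:
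>
> (i) under pass@1 flow, $A_*-J_1\asymp t^{-1/2}$, $J_k-A_*\asymp t^{-1/4}$, and $\langle\nabla J_k,\nabla J_1\rangle<0$ for all large $t$;
>
> (ii) under pass@$k$ flow, $\sup_tJ_1<A_*$.
>
> Moreover, $A$ is a Morse function, and Theorem 4.5 applies at $u_*$, with $Q>0$ unless $\bar\zeta$ is an eigenvector of $\Sigma$.

*Proof.* Let $\|u\|_\Sigma^2=u^\top\Sigma u$ and $\varsigma(u)=\langle u,\bar\zeta\rangle/\|u\|_\Sigma$. The law of the logits depends only on $\varsigma(u)$ and $\tau/\|u\|_\Sigma$. Hence $A=\psi(\varsigma)$ with $\psi'>0$, and $\rho=\tilde\psi(\varsigma)/\|u\|_\Sigma$ for a smooth positive $\tilde\psi$.

Up to a positive factor, $\varsigma$ is the cosine between $u$ and $u_*$ in the $\Sigma$ inner product. Its only critical points are $\pm u_*$, and both are nondegenerate. Also, $\nabla\rho(u_*)=0$ exactly when $u_*$ is critical for $\|u\|_\Sigma$, that is, when $\bar\zeta$ is an eigenvector of $\Sigma$.

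At direction $u_*$, with probability at least $c\tau$, the features lie in a fixed bounded set and the top two values of $z_{u_*}$ differ by an amount in $[\tau,2\tau]$. On this event the policy picks the runner-up with probability at least $c$, at a posterior cost of at least $c\tau$. Thus $A_*-J_1(u_*,\tau)\ge c\tau^2$, and $B(u_*)>0$.

For every $\theta$,
$$\langle\nabla J_1,\theta^\circ\rangle=\mathbb E\operatorname{Cov}_{y\sim\pi_\theta}(q_y,\log q_y)>0 .$$
So $\langle\theta_t,\theta^\circ\rangle$ increases along pass@1 flow. Suppose the flow returned to some ball at arbitrarily late times. Since its speed is bounded, it would spend infinite time in a larger ball. This would force $\langle\theta_t,\theta^\circ\rangle\to\infty$, contradicting the returns. Hence the flow collapses.

By (3), $(1/\tau)'$ is bounded, so $s\to\infty$. Since $\int|\nabla_uJ_1|^2ds<\infty$, some limit point of $u_t$ is critical for $A$. As $A(u_t)$ converges and $\pm u_*$ are its unique extremizers, $u_t$ tends to one of them. Monotonicity of $\langle\theta_t,\theta^\circ\rangle$ excludes $-u_*$. Theorems 4.1 and 4.2, applied in a small ball around $u_*$, now give (i).

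By Theorem 4.1(i), pass@$k$ flow is bounded. Since $J_1$ is continuous and below $A_*$ at every $\theta$, (ii) follows. ∎

## D Proofs

We use three standard results.

**(Ł) Gradient inequality [14].** If $A$ is real analytic near $u_0$, there are $\kappa\in(0,1]$ and $C$ such that $|A(u)-A(u_0)|\le C|\nabla A(u)|^{1+\kappa}$ near $u_0$. By compactness, if $u_t\in K$ and $A(u_t)\to A_\infty$, then for all large $t$,
$$|A(u_t)-A_\infty|\le C|\nabla A(u_t)|^{1+\kappa}.\tag{4}$$

**(M) Martingale strong law [7].** A square-integrable martingale with predictable variation $\langle M\rangle_n$ satisfies $M_n=o(\langle M\rangle_n^{a})+O(1)$ almost surely, for every $a>1/2$.

**(RS) Almost supermartingales [18].** Let $X_n,\epsilon_n\ge0$ be adapted, with $\mathbb E[X_{n+1}\mid\mathcal F_n]\le X_n+\epsilon_n$. Then $X_n$ converges almost surely on the event $\sum_n\epsilon_n<\infty$.

### D.1 Proof of Proposition 3.2: Harmonic law

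**Step 1: A kernel representation.** Fix a set $S$ and responses $y_0,\dots,y_j$. Choose a pattern $\alpha$ on their prefixes as follows. At prefixes of $y_0$, select the edge of $y_0$. At any other prefix, select an edge used by some $y_i$. Let $N$ be the number of unselected edges.

For $b\in\mathbb R^N$, let $s_e(b)$ be the softmax probabilities when the unselected edges have logits $b$ and the selected edges have logit $0$. Then
$$\prod_i\pi_\theta(y_i\mid x)=\Pi(\delta/\tau),$$
where $\Pi$ is a monomial in the $s_e$ that is divisible by $s_e$ for every selected edge $e$.

For edges at the same prefix, $\partial_es_f=s_f(\mathbf 1\{e=f\}-s_e)$. So differentiating a monomial in $b_e$ yields a polynomial multiple of that monomial which is divisible by $s_e$. It follows that
$$\omega:=(-1)^N\partial_1\cdots\partial_N\Pi$$
and all its derivatives are divisible by the product of all the $s_e$, selected or not. This product is at most $\exp(-\|b\|_\infty)$.

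Because of the selected factors, $\Pi$ and its derivatives vanish when any coordinate tends to $+\infty$. Integrating one coordinate at a time gives $\Pi(b')=\int_{b\ge b'}\omega(b)\,db$. With $F=F_{S,\alpha}$, Fubini's theorem yields
$$I(u,\tau):=\mathbb E\Big[\mathbf 1\{S(x)=S\}\prod_i\pi_\theta(y_i\mid x)\Big]=\int F(u,\tau b)\,\omega(b)\,db .$$

**Step 2: Smoothness at zero temperature.** Work locally in $u$. Let $\chi$ be a smooth, compactly supported cutoff that equals $1$ near $0$ and is supported where $F$ is smooth. By dominated convergence, $\int\chi(\tau b)F(u,\tau b)\omega(b)\,db$ is smooth for $\tau\ge0$.

The rest of $I$ equals $\mathbb E[\mathbf 1\{S(x)=S\}\Omega_\tau(\delta(u,x))]$, where
$$\Omega_\tau(\delta)=\int_{b\ge\delta}(1-\chi(b))\,\tau^{-N}\omega(b/\tau)\,db .$$
Every derivative of this integrand in $(b,\tau)$ has $L^1$ norm $O(\exp(-c/\tau))$. Thus every derivative of $\Omega$ in $(\delta,\tau)$ obeys the same bound, uniformly in $\delta$. By Assumption 3.1(b), this part of $I$ is smooth and vanishes to all orders at $\tau=0$. Therefore $I$ is smooth, and
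$$I(u,0)=F(u,0)\int\omega,\qquad \partial_\tau I(u,0)=\sum_e\partial_{b_e}F(u,0)\int b_e\,\omega .$$

**Step 3: The coefficients.** Let $\Pi_e(b_e)$ be the limit of $\Pi$ when all other coordinates tend to $-\infty$. The $e$-th marginal of $\omega$ is $-\Pi_e'$. Let $\sigma$ be the logistic function.

For $J_1$, take $j=0$ and sum over $S$ and $y_0\in S$. Here $\Pi_e(b)=\sigma(-b)$, so $\int\omega=1$ and $\int b_e\omega=0$. Ties have probability zero because $F$ is continuous at $0$. Hence $J_1(u,0)=A(u)$ and $\partial_\tau J_1(u,0)=0$.

For $\mathbb E[p(1-p)^j]$ with $j\ge1$, sum over $S$, $y_0\in S$ and $y_1,\dots,y_j\notin S$. Each $y_i$ with $i\ge1$ leaves $y_0$ through an unselected edge, so $\int\omega=0$. Moreover, $\Pi_e=0$ unless $e$ is the only unselected edge used. In that case $y_1=\dots=y_j=:y'$, the pattern is $\alpha(y_0,y')$, and $e=e(y_0,y')$. Then $\Pi_e(b)=\sigma(b)^j\sigma(-b)$, and
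$$\int b_e\,\omega=\int_{\mathbb R}\sigma(b)^j\sigma(-b)\,db=\int_0^1q^{j-1}dq=\frac1j .$$
Thus $\mathbb E[p(1-p)^j]=\rho\tau/j+O(\tau^2)$.

Since $f_k(p)=p+\sum_{j=1}^{k-1}p(1-p)^j$, we obtain $J_k(u,0)=A$ and $\partial_\tau J_k(u,0)=H_{k-1}\rho$. Direct integration gives $\gamma(f_k)=H_k-1/k=H_{k-1}$. The $f_k$ span the polynomials that vanish at $0$, so linearity completes the proof. ∎

### D.2 Proof of Theorem 4.1: Overshoot

(i) On $K$, we have $\partial_\tau J_h=\gamma(h)\rho+O(\tau)>0$ for all $\tau$ below some $\tau_1$. By (3), $\tau$ increases whenever it is below $\tau_1$.

(ii) Along the flow, $J_h$ increases to a limit $A_\infty$. Since $J_h=A+O(\tau^2)$, also $A(u_t)\to A_\infty$. Put
$$D=A_\infty-J_h\ge0,\qquad g=\nabla_uJ_h=\nabla A+O(\tau^2),\qquad R=D/\tau^2 .$$
At large times, the following hold in the time $s$:
$$D\le C_1(|g|+\tau^2),\qquad D'\le-|g|^2,\qquad (\tau^{-2})'=-2\,\partial_\tau J_h/\tau\le C_2 .$$
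The first follows from (4) and the boundedness of $\nabla A$. The second follows from $P\succeq I$. The third uses $\gamma(h)=0$.

If $R\ge2C_1$, the first inequality gives $|g|\ge D/(2C_1)$. Then
$$R'\le-\frac{|g|^2}{\tau^2}+C_2D\le D\Big(C_2-\frac{R}{4C_1^2}\Big).$$
So $R$ cannot increase while it exceeds $\max(2C_1,4C_1^2C_2)$, and it is therefore bounded.

Hence $A(u_t)=A_\infty+O(\tau_t^2)$. Proposition 3.2 gives $J_k=A_\infty+H_{k-1}V+O(\tau^2)$, and $V\asymp\tau$ because $\rho>0$ on $K$. The integral formula follows from $\frac d{dt}J_k=\langle\nabla J_k,\nabla J_h\rangle$. ∎

### D.3 Proof of Theorem 4.2: Agreement profile and persistent conflict

Set $(\nu,\beta_0)=(2,B_h)$ if $\gamma(h)=0$, and $(\nu,\beta_0)=(1,-\gamma(h)\rho)$ otherwise. Then $\beta_0>0$ on $K$, and
$$J_h=A-\beta_0\tau^\nu+O(\tau^{\nu+1}),\qquad \beta:=-\frac{\partial_\tau J_h}{\nu\tau^{\nu-1}}=\beta_0+O(\tau).$$
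By (3), $\dot\tau=-\mu\nu\beta\tau^{\nu+1}<0$ at large times. Since $\mu=L^2\tau^{2/L}$, this gives $\tau\asymp t^{-1/(\nu+2/L)}$.

Introduce the time $d\ell=\tau^\nu ds$. Then $d\ell\asymp dt/t$ and $d\log\tau/d\ell=-\nu\beta$, so $\tau$ decays exponentially in $\ell$.

**Step 1: The direction moves slowly.** Let $A_\infty=\lim_tJ_h$, and put
$$g=\nabla_uJ_h,\qquad \bar g=g/\tau^\nu,\qquad R=(A_\infty-J_h)/\tau^\nu\ge0.$$
We have $dJ_h/d\ell=\tau^\nu(|\bar g|^2+\nu^2\beta^2)$, so
$$\frac{dR}{d\ell}=-|\bar g|^2+\nu^2\beta(R-\beta).$$
Now $R-\beta=(A_\infty-A)/\tau^\nu+O(\tau)$ and $|\nabla A|\le C\tau^\nu(1+|\bar g|)$. By (4),
$$|R-\beta|\le C\tau^\kappa(1+|\bar g|^2).$$
Hence $dR/d\ell\le-\frac12|\bar g|^2+C\tau^\kappa$ at large times. Since $R\ge0$ and $\tau^\kappa$ is integrable in $\ell$,
$$\int^\infty|\bar g|^2\,d\ell<\infty.\tag{5}$$

Choose $\ell_j\uparrow\infty$ so that the tail of (5) after $\ell_j$ is at most $8^{-j}$. Let $\mathcal E$ consist of the times with $\ell\in[\ell_j,\ell_{j+1})$ and $|\bar g|>2^{-j}$ for some $j$. Its $\ell$-measure is at most $\sum_j2^{-j}$, and $\bar g\to0$ outside it.

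**Step 2: Inner products.** Let $f$ be the antiderivative of $w$ with $f(0)=0$. By (2) and (3),
$$\mathbb E[w(p)a]=\langle\nabla J_f,\nabla J_h\rangle=\mu\langle\nabla_uJ_f,g\rangle+\dot\tau\,\partial_\tau J_f .$$
Proposition 3.2 gives $\nabla_uJ_f=f(1)g+O(\tau)$ and $\partial_\tau J_f=\gamma(f)\rho+O(\tau)$. Since $|\dot\tau|\asymp\mu\tau^{\nu+1}$,
$$\mathbb E[w(p)a]=|\dot\tau|\big(-\gamma(f)\rho+O(\tau+|\bar g|+|\bar g|^2)\big).$$
This proves (i). Taking $f=f_k$ proves (ii).

For (iii), use the orthonormal frame given by (2). Outside $\mathcal E$,
$$\nabla J_h=\sqrt\mu\,\tau^2\big[(0,-2\beta)+o(1)\big],\qquad \nabla J_k=\sqrt\mu\,\tau H_{k-1}\big[(\nabla\rho,\rho)+o(1)\big].$$
The formula for the cosine follows.

**Step 3: Removing the exceptional set.** The covariant derivative of $g$ in the time $s$ is $\nabla_u^2J_h\,g+\tau'\partial_\tau g$. The second term is $O(\tau^{2\nu})$. Under the Hessian condition, $\lambda_{\max}(\nabla_u^2J_h)\le C\tau^\nu(1+|\bar g|)$. Therefore
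$$\frac{d|\bar g|^2}{d\ell}\le C(1+|\bar g|)|\bar g|^2+C|\bar g| .$$
For $\epsilon\in(0,1)$, each passage of $|\bar g|^2$ from $\epsilon/2$ to $\epsilon$ then contributes at least $c\epsilon^2$ to (5). So there are finitely many such passages. Since (5) also gives $\liminf|\bar g|=0$, we conclude that $\bar g\to0$. ∎

### D.4 Proof of Theorem 4.3: Stochastic training

Write $r=\|\theta\|=1/\tau$. The symbol $\Delta$ denotes a one-step increment, and expectations are conditional on the past. Constants that depend on $\eta$ carry a subscript.

**Step 1: Moments of the update.** We claim that for every $q\ge1$,
$$\mathbb E\big[\|\xi\|^q+|\langle\theta,\xi\rangle|^q\big]\le C_q\min(1,\tau),\qquad\text{and}\qquad \mathbb E\|\xi\|^2\ge c\tau\ \text{ for large }r.\tag{6}$$

Write $\pi(e)$ for the next-token probability of an edge, and $\varphi_e=\varphi(x,e)$. The score of a response is the sum, over its edges $e$, of $\sum_{e'}\pi(e')(\varphi_e-\varphi_{e'})$, where $e'$ ranges over the siblings of $e$. Let $\|w\|_\theta=\|w\|+|\langle\theta,w\rangle|$. The advantages are bounded, and $\pi(e)\pi(e')\le\exp(-|\langle\theta,\varphi_e-\varphi_{e'}\rangle|)$. Jensen's inequality therefore gives
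$$\mathbb E\|\xi\|_\theta^q\le C_q\sum_{\text{siblings }e\ne e'}\mathbb E\Big[\exp\big(-|\langle\theta,\varphi_e-\varphi_{e'}\rangle|\big)\,\|\varphi_e-\varphi_{e'}\|_\theta^q\Big].$$
Each difference has density at most $C\exp(-c\|w\|^2)$. Integrating first in the direction $u$ proves the upper bound.

For the lower bound, fix a set $S$ of positive probability with responses $y\in S$ and $y'\notin S$. Let $e$ and $e'$ be their respective edges at the prefix where they separate. Consider the event that $S(x)=S$ and:

- all features have norm at most $10$;
- $\langle u,\varphi_f\rangle\ge2$ on the edges of $y$ and $y'$, and $\langle u,\varphi_f\rangle\le1$ on all other edges;
- $|\langle u,\varphi_e-\varphi_{e'}\rangle|\le\tau$ and $\|\varphi_e-\varphi_{e'}\|\ge1$.

Since $d\ge2$ and the feature density is bounded below on bounded sets, this event has probability at least $c\tau$. On it, for large $r$, the group $(y,y',\dots,y')$ has probability at least $c$ and yields
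$$\xi=\tfrac1m\big[Z_+\pi(e')-(m-1)Z_-\pi(e)\big](\varphi_e-\varphi_{e'})+o(1).$$
This has norm at least $c$, which proves (6).

For each $\theta$, the update $\xi$ also has unbounded support. To see this, take $\varphi_e$ large and orthogonal to $\theta$, and all other features zero. The policy is then uniform, and the same group gives a fixed positive multiple of $\varphi_e$. Every neighborhood of this feature array has positive probability.

**Step 2: Growth of the norm.** Let $Y=r^2$, so that $\Delta Y=2\eta\langle\theta,\xi\rangle+\eta^2\|\xi\|^2$. Since $\gamma(h)=0$, we have $\langle\theta,\nabla J_h\rangle=-\tau\partial_\tau J_h=O(\tau^2)$. By (6), there is $r_0=r_0(\eta)\ge1$ such that
$$c\eta^2\tau\le\mathbb E\Delta Y\le C\eta^2\tau\qquad\text{for }r\ge r_0 .$$
Also, $\mathbb E|\Delta Y|^q\le C_{q,\eta}\min(1,\tau)$ for all $\theta$. In particular, (M) gives $Y_n=O(n)$.

The function $G=(r^3-r_0^3)_+$ is convex in $Y$. For $r>r_0$, convexity gives $\mathbb E\Delta G\ge\frac32r\,\mathbb E\Delta Y\ge c\eta^2$. On the ball $r\le r_0$, the drift $\mathbb E\Delta G$ is continuous in $\theta$, and it is positive because $\xi$ has unbounded support. Hence $\mathbb E\Delta G\ge c_\eta>0$ everywhere.

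Next, $|\Delta G|\le|\Delta(r^3)|\le C(r|\Delta Y|+|\Delta Y|^{3/2})$. So the increments of both $G$ and $r^3$ have conditional variance at most $C_\eta(1+r)$. Their martingale parts have predictable variation $O(n^{3/2})$, and are $o(n)$ by (M). Thus $G_n\to\infty$ and $r_n\to\infty$.

For all $\Delta Y\ge-Y$, we have $|\Delta(r^3)-\frac32r\Delta Y|\le C\tau(\Delta Y)^2$. So the drift of $r^3$ eventually lies in $[c\eta^2,C\eta^2]$. It follows that for all large $n$,
$$c\eta^2n\le r_n^3\le C\eta^2n.\tag{7}$$

**Step 3: Convergence of the accuracy.** Let $\chi\not\equiv0$ be smooth and supported in a compact interval that contains no critical value of $A$. Put
$$\psi(a)=\int_a^\infty\chi^2,\qquad X(\theta)=\psi(A(u)),\qquad X(0)=0.$$
The function $X$ is bounded and homogeneous of degree zero. Its $j$-th derivatives are $O(\tau^j)$, and $\|\nabla^2X\|\le C\tau^2|\chi(A)|$.

Its second-order Taylor remainder is at most $C\tau^3\|\eta\xi\|^3$. For $\|\eta\xi\|\le r/2$ this is Taylor's theorem. For larger steps, each term of the expansion obeys the bound separately.

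The tangential part of $\nabla J_h$ is $\tau(\nabla A+O(\tau^2))$, and $|\nabla A|\ge c$ wherever $\chi(A)\ne0$. So for $r\ge1$, (6) gives
$$\mathbb E\Delta X\le-c_\eta\tau^2\chi(A)^2+C_\eta\tau^3|\chi(A)|+C_\eta\tau^4\le C_\eta\tau^4 .$$
For $r<1$ the drift is bounded. By (7), $\sum_n\min(1,\tau_n)^4<\infty$, so $X(\theta_n)$ converges by (RS).

Apply this with one $\chi$ for each rational interval of regular values. The critical values form a closed null set, by Sard's theorem. If $A(u_n)$ did not converge, it would therefore cross one of these intervals infinitely often, and the corresponding $X(\theta_n)$ would not converge. Hence $A(u_n)\to A_\infty$ for some $A_\infty$. Together with (7) and Proposition 3.2, this proves (i).

**Step 4: Overshoot.** Discard the finitely many steps with $r_i<1$, and let $\Gamma_n=\sum_{i<n}\tau_i^2$. For fixed $\eta$, both $\Gamma_n$ and $r_n$ have order $n^{1/3}$. Put $U=r(A(u)-A_\infty)$, so that $U_n=o(\Gamma_n)$.

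The functions $rA(u)$ and $r$ are Lipschitz and have Hessians of size $O(\tau)$. Hence, pathwise,
$$\Delta U=\eta\langle\nabla A,\xi\rangle+\eta(A-A_\infty)\langle u,\xi\rangle+O(\eta^2\tau\|\xi\|^2).\tag{8}$$
By (6) and (M),
$$\sum_{i<n}|\langle u_i,\xi_i\rangle|=O(\Gamma_n),\qquad \sum_{i<n}\tau_i\|\xi_i\|^2\le(C+o(1))\Gamma_n .$$
The term $\langle\nabla A,\xi\rangle$ has mean $\tau|\nabla A|^2+O(\tau^3)$ and variance at most $C\tau|\nabla A|^2$. So (M) also gives
$$\sum_{i<n}\langle\nabla A(u_i),\xi_i\rangle=(1+o(1))\sum_{i<n}\tau_i|\nabla A(u_i)|^2+o(\Gamma_n).$$
None of these martingales involves the random limit $A_\infty$. Summing (8) and using $A(u_i)\to A_\infty$, we obtain
$$\sum_{i<n}\tau_i|\nabla A(u_i)|^2\le(C\eta+o(1))\,\Gamma_n.\tag{9}$$

A Morse–Bott function on the sphere has finitely many critical manifolds, and (Ł) holds with $\kappa=1$ near each. Therefore $|A(u_i)-A_\infty|\le C|\nabla A(u_i)|^2$ for large $i$, with $C$ depending only on $A$. If $A_\infty$ is a regular value, this inequality is immediate.

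Call step $i$ *bad* if the inequality in (ii) fails. By Proposition 3.2, every sufficiently late bad step has $|A(u_i)-A_\infty|\ge\frac14H_{k-1}\tau_i\min\rho$. At such a step, $\tau_i|\nabla A(u_i)|^2\ge cH_{k-1}\tau_i^2$. Then (9) gives
$$\sum_{\text{bad }i<n}\tau_i^2\le\big(C\eta/H_{k-1}+o(1)\big)\Gamma_n .$$
By (7), $\tau_i^2\ge c(\eta^2n)^{-2/3}$ for all large $i<n$, while $\Gamma_n\le Cn(\eta^2n)^{-2/3}$ for large $n$. The bad steps thus have upper density at most $C\eta/H_{k-1}$, with $C$ independent of $\eta$, $k$ and $\theta_0$. ∎

### D.5 Proof of Theorem 4.4: Degradation and the optimal exchange

Choose $\varepsilon_0$ such that $A\le A_*-3\varepsilon_0$ on $\partial K$. By Proposition 3.2, there is $\tau_1\le1$ such that on $K\times(0,\tau_1]$,
$$|J_1-A|<\varepsilon_0,\qquad |J_k-A|<\varepsilon_0,\qquad \partial_\tau J_1<0<\partial_\tau J_k,\qquad J_1\le A-c\tau^2 .$$

(i) Under either flow, the trained objective starts above $A_*-2\varepsilon_0$ and does not decrease. On $\partial K\times(0,\tau_1]$ it is below this value. So $u$ stays in $K$ as long as $\tau\le\tau_1$.

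By (3), $\tau$ decreases under pass@1 flow and increases under pass@$k$ flow. Its speed is bounded away from zero on compact subintervals of $(0,\tau_1]$. Thus $\tau\to0$ in the first case. In the second, $\tau$ reaches $\tau_1$ in finite time, and then $J_1\le A_*-c\tau_1^2$.

(ii) The constraint $J_1\ge A_*-\varepsilon$ forces
$$\tau=O(\sqrt\varepsilon),\qquad A(u)\ge A_*-\varepsilon,\qquad \tau^2\big(B(u)+O(\tau)\big)\le\varepsilon.$$
Hence $J_k\le A_*+H_{k-1}\rho(u)\sqrt{\varepsilon/B(u)}+O(\varepsilon)$. By compactness, the feasible directions approach the set of maximizers of $A$ as $\varepsilon\to0$. This proves the upper bound.

For the lower bound, take a maximizer $u$ of $A$ with the largest value of $\rho/\sqrt B$. The temperature $\tau=(1-\varepsilon^{1/4})\sqrt{\varepsilon/B(u)}$ is feasible for small $\varepsilon$ and gives the stated value. ∎

### D.6 Proof of Theorem 4.5: Trajectory of pass@k training

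Use normal coordinates centered at $u_*$, and the time $s$. Write $H=H_{k-1}$ and $\mathbf n=\nabla\rho(u_*)$. By Proposition 3.2,
$$u'=g:=\nabla_uJ_k=-\Lambda u+H\tau\mathbf n+O(|u|^2+\tau^2),\qquad \tau'=\tau^2\big(H\rho_*+O(|u|+\tau)\big).$$

**Step 1: Position.** Let $q=u/\tau$ and $q_*=H\Lambda^{-1}\mathbf n$. On the ball $|q-q_*|\le c_0+|q_*|+1$,
$$q'=-\Lambda(q-q_*)+O(\tau).$$
For small $\tau_1$, this ball is invariant while $\tau\le\tau_1$, and $\tau'\asymp\tau^2$. So $\tau$ increases to $\tau_1$. Since $\tau$ is increasing, Grönwall's inequality gives
$$|q-q_*|\le C\big(\exp(-cs)+\tau\big).$$

Doubling the temperature takes time at least $c/\tau_0$. Therefore $\exp(-cs)\le C\tau_0^2$ once $\tau\ge2\tau_0$. From then on, $u=\tau q_*+O(\tau^2)$, and
$$A(u)=A_*-\tfrac12H^2Q\tau^2+O(\tau^3).$$
Both expansions in the theorem now follow from Proposition 3.2.

**Step 2: Velocity.** Differentiating $g$ along the flow gives
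$$g'=(-\Lambda+O(\tau))\,g+\tau^2\big(H^2\rho_*\mathbf n+O(\tau)\big).$$
Let $E=g/\tau^2-H\rho_*q_*$. Then $E'=(-\Lambda+O(\tau))E+O(\tau)$ and $|E(0)|\le C/\tau_0$. As in Step 1, $E=O(\tau)$ once $\tau\ge2\tau_0$.

In this range, $\nabla_uJ_1=-H\tau\mathbf n+O(\tau^2)$ and $\partial_\tau J_1=-2B_*\tau+O(\tau^2)$. Hence
$$\mu^{-1}\langle\nabla J_1,\nabla J_k\rangle=\langle\nabla_uJ_1,g\rangle+\tau'\partial_\tau J_1=-H\rho_*\big(H^2Q+2B_*\big)\tau^3+O(\tau^4).$$
This is negative when $\tau_1$ is small enough. ∎
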